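\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,times,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\notes}{\texttt{NoTeS}\xspace}

\title{Noisy Ternary Search with One Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hsu et al.\ (2019) tune bandit algorithms by noisy ternary search and bound the probability that the search misses the best parameter. Their proof splits each iteration into four tail events. We give a shorter proof that uses one event and no cases, and that lowers the leading factor from $4$ to $1$. When the two compared parameters are evaluated independently, we obtain the stated exponent, with constant $32$. When they are evaluated on the same problem instances, as in the original pseudocode, we show that the stated bound is false. In that case our proof gives the constant $64$, and we show that no smaller constant is valid.
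\end{abstract}


\section{Introduction}
\label{sec:introduction}

A \emph{tunable bandit algorithm} has a parameter $\gamma \in [0, 1]$ that controls how much it explores. \citet{hsu19empirical} look for the value $\gamma_\ast$ with the lowest \emph{Bayes regret} by simulating the algorithm. Their method, \emph{noisy ternary search} (\notes), spends $s_\ell$ simulations in iteration $\ell$ and returns $\hat{\gamma}$ after $L$ iterations. Their main result \cite[Theorem 3]{hsu19empirical} states that
\begin{align}
  \prob{|\hat{\gamma} - \gamma_\ast| > \eps}
  \leq 4 \sum_{\ell = 1}^L
  \exp\left[- \frac{(2 / 3)^{2 \ell} \lambda^2 s_\ell}{32 \, \sigma^2}\right]
  \quad \text{whenever } L \geq \log_{3 / 2} \frac{1}{2 \eps}\,.
  \label{eq:original}
\end{align}
Here $\lambda$ is a lower bound on the slope of the Bayes regret and $\sigma$ is the noise level. The original proof treats the two sides of the search interval separately. On each side, it places a threshold halfway between two true regrets and bounds the chance that either estimate crosses it.

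Both splits can be avoided. We name the two compared points by their distance from $\gamma_\ast$, as \emph{near} and \emph{far} instead of left and right. Then $\gamma_\ast$ can be lost only if a single noise variable exceeds a deterministic threshold.

This note has three contributions. First, we turn this observation into a one-paragraph proof, which rests only on a Chernoff bound that we also prove. For independent evaluations, it yields \eqref{eq:original} without the factor $4$. Second, we show that \eqref{eq:original} fails as printed when the evaluations share problem instances, so that no proof of that version exists. Finally, we show that the same short proof gives the best possible replacement for the constant $32$ in that version, which is $64$.


\section{Setting}
\label{sec:setting}

A \emph{problem instance} $P$ is a distribution of reward vectors in $[0, 1]^K$, with one coordinate per arm. An agent pulls one arm in each of $n$ rounds. Its \emph{random regret} is the total reward of an arm with the highest mean under $P$, minus the total reward that the agent collects.

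We are given a distribution $\cP$ over instances and a family of agents $(A_\gamma)_{\gamma \in [0, 1]}$. Let $X_\gamma$ be the random regret of one run of $A_\gamma$ on $P \sim \cP$. The \emph{Bayes regret} is $R_\gamma = \E{X_\gamma}$, and $\gamma_\ast$ is its minimizer.


\section{Noisy Ternary Search}
\label{sec:algorithm}

Algorithm~\ref{alg:notes} restates \notes. Each iteration cuts the current interval into thirds at two \emph{probes} and estimates the Bayes regret at both. The probe with the higher estimate is the \emph{loser}, and the outer third next to it is removed. The budgets $s_\ell$ are positive even integers.

\begin{algorithm}[ht]
  \caption{\notes \cite{hsu19empirical}, with $L$ iterations and budgets $(s_\ell)_{\ell = 1}^L$.}
  \label{alg:notes}
  \begin{algorithmic}[1]
    \State $[I, J] \gets [0, 1]$
    \For{$\ell = 1, \dots, L$}
      \State $a \gets (2 I + J) / 3$, \ $b \gets (I + 2 J) / 3$
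      \State $(\hat{R}_a, \hat{R}_b) \gets$ average of $s_\ell / 2$ fresh i.i.d.\ copies of $(X_a, X_b)$
      \State \textbf{if} $\hat{R}_a \geq \hat{R}_b$ \textbf{then} $I \gets a$ \textbf{else} $J \gets b$
    \EndFor
    \State \Return $\hat{\gamma} = (I + J) / 2$
  \end{algorithmic}
\end{algorithm}

There are two natural ways to generate the pair $(X_a, X_b)$. Under \emph{independent sampling}, the two runs are independent and each draws its own instance. Under \emph{shared sampling}, which is the choice in the pseudocode of \cite{hsu19empirical}, both use the same instance, and we allow any dependence between them. Either way, iteration $\ell$ costs $s_\ell$ runs. To treat the two together, we set
\begin{align*}
  \kappa = 1 \ \text{ for independent sampling}\,, \qquad
  \kappa = 2 \ \text{ for shared sampling}\,.
\end{align*}


\section{Analysis}
\label{sec:analysis}

We work under the two assumptions of \cite{hsu19empirical}. The first says that $R_\gamma$ is quasi-convex, with slope at least $\lambda$ in absolute value on each side of $\gamma_\ast$. We write it as one equivalent inequality.

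\begin{assumption}
\label{ass:slope}
There is $\lambda > 0$ such that $R_v - R_u \geq \lambda |v - u|$ whenever $u$ lies between $\gamma_\ast$ and $v$.
\end{assumption}

\begin{assumption}
\label{ass:noise}
Every $X_\gamma$ is $\sigma^2$-sub-Gaussian: $\E{e^{t (X_\gamma - R_\gamma)}} \leq e^{\sigma^2 t^2 / 2}$ for all $t \in \mathbb{R}$.
\end{assumption}

This is the standard meaning of sub-Gaussian. The formula in \cite{hsu19empirical} mentions only $t > 0$, but the proof there uses both tails, and Appendix~\ref{sec:appendix} shows that both are needed.

We begin with the usual Chernoff bound for the noise in one comparison.

\begin{lemma}
\label{lem:tail}
Fix probes $u$ and $v$, and let $(\hat{R}_u, \hat{R}_v)$ be the average of $s / 2$ i.i.d.\ copies of $(X_u, X_v)$. Then $\xi = (\hat{R}_u - \hat{R}_v) + (R_v - R_u)$ satisfies $\prob{\xi \geq x} \leq \exp[- s x^2 / (8 \kappa \sigma^2)]$ for all $x > 0$.
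\end{lemma}
\begin{proof}
Let $U = X_u - R_u$ and $V = X_v - R_v$. Assumption~\ref{ass:noise} gives $\E{e^{t U} e^{- t V}} \leq e^{\kappa \sigma^2 t^2}$, by independence for $\kappa = 1$ and by the Cauchy--Schwarz inequality for $\kappa = 2$. Since $\xi$ averages $s / 2$ independent copies of $U - V$, Markov's inequality yields $\prob{\xi \geq x} \leq \exp[(s / 2) (\kappa \sigma^2 t^2 - t x)]$ for $t > 0$. Take $t = x / (2 \kappa \sigma^2)$.
\end{proof}

One use of this bound per iteration proves the main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:slope} and \ref{ass:noise}, for all $\eps > 0$, $L \geq \log_{3 / 2}(1 / (2 \eps))$, and $(s_\ell)_{\ell = 1}^L$,
\begin{align*}
  \prob{|\hat{\gamma} - \gamma_\ast| > \eps}
  \leq \sum_{\ell = 1}^L
  \exp\left[- \frac{(2 / 3)^{2 \ell} \lambda^2 s_\ell}{32 \, \kappa \, \sigma^2}\right].
\end{align*}
\end{theorem}
\begin{proof}
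The probes of iteration $\ell$ are $r_\ell = (2 / 3)^\ell / 2$ apart. Let $u$ be the one nearer to $\gamma_\ast$ (the left one in a tie) and let $v$ be the other. If this iteration removes $\gamma_\ast$, then the loser lies between $\gamma_\ast$ and the other probe. So the loser is $u$, and by Assumption~\ref{ass:slope},
\begin{align*}
  \xi_\ell
  := \underbrace{(\hat{R}_u - \hat{R}_v)}_{\geq \, 0} +
  \underbrace{(R_v - R_u)}_{\geq \, \lambda r_\ell}
  \geq \lambda r_\ell\,.
\end{align*}
If no iteration removes $\gamma_\ast$, then $|\hat{\gamma} - \gamma_\ast| \leq r_L \leq \eps$, because the final interval has length $2 r_L$. Hence $\prob{|\hat{\gamma} - \gamma_\ast| > \eps} \leq \sum_{\ell} \prob{\xi_\ell \geq \lambda r_\ell}$. Given the earlier iterations, $u$ and $v$ are fixed and the samples are fresh, so Lemma~\ref{lem:tail} with $s = s_\ell$ and $x = \lambda r_\ell$ bounds each term as claimed.
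\end{proof}

\subsection{Discussion}
\label{sec:discussion}

For $\kappa = 1$, the bound in Theorem~\ref{thm:main} is one quarter of \eqref{eq:original}. For $\kappa = 2$, its exponent is half of that in \eqref{eq:original}. The discrepancy comes from a miscount in the proof of \cite[Lemma 2]{hsu19empirical}. There, the probability that an estimate deviates by $\Delta / 2$ in a given direction is bounded by $\exp[- \Delta^2 s_\ell / (8 \sigma^2)]$. However, the estimate averages only $s_\ell / 2$ samples, so Hoeffding's inequality gives $16$ in place of $8$. After this repair, the original argument has leading factor $4$ and constant $64$ under either sampling scheme. Theorem~\ref{thm:main} is stronger than that under both. The allocation $s_\ell \propto (3 / 2)^{2 \ell}$ recommended in \cite{hsu19empirical} still makes all terms of the bound equal.

Shared sampling also attains the constant $32$ when the two regrets move together. Suppose that $\prob{X_u \leq x, X_v \leq y} \geq \prob{X_u \leq x} \prob{X_v \leq y}$ for all probe pairs and all $x, y$. Then nondecreasing square-integrable functions of $X_u$ and of $X_v$ have nonnegative covariance \cite{lehmann66some}. In particular, $\E{e^{t U} e^{- t V}} \leq \E{e^{t U}} \E{e^{- t V}}$ for $t > 0$, and our proof applies with $\kappa = 1$.


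\section{Lower Bound}
\label{sec:lower bound}

This section is not needed for the proof of Theorem~\ref{thm:main}. It shows that, under Assumptions~\ref{ass:slope} and \ref{ass:noise} alone, the constant $64$ for shared sampling cannot be lowered, whatever the leading factor.

\begin{proposition}
\label{prop:lower}
Fix $0 < C < 64$, $M > 0$, $\eps \in (0, 1 / 3]$, and $L \geq 1$. There are budgets and a tuning problem satisfying Assumptions~\ref{ass:slope} and \ref{ass:noise} for which \notes with shared sampling has
\begin{align}
  \prob{|\hat{\gamma} - \gamma_\ast| > \eps}
  > M \sum_{\ell = 1}^L
  \exp\left[- \frac{(2 / 3)^{2 \ell} \lambda^2 s_\ell}{C \sigma^2}\right].
  \label{eq:violation}
\end{align}
\end{proposition}
\begin{proof}
Let $n = 1$, $K = 4$, and $\delta \in (0, 1 / 3]$. To sample an instance, draw $Z \sim \mathrm{Ber}((1 - \delta) / 2)$ and let $P$ be the point mass at $(1, 1 - Z, Z, 0)$. The four arms have regrets $0$, $Z$, $1 - Z$, and $1$, whose means increase from $0$ to $1$. Agent $A_\gamma$ randomizes between two consecutive arms so that
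\begin{align*}
  R_\gamma = 1 / 2 + 3 \delta (\gamma - 1 / 2)\,.
\end{align*}
In particular, $A_{1 / 3}$ always pulls arm $2$ and $A_{2 / 3}$ always pulls arm $3$. Assumption~\ref{ass:slope} holds with $\gamma_\ast = 0$ and $\lambda = 3 \delta$. Assumption~\ref{ass:noise} holds with $\sigma^2 = 1 / 4$, as it does for every random variable in $[0, 1]$ \cite{hoeffding63probability}.

Take $s_1 = 2 m$ with $m$ even, and any budgets $s_\ell \geq (9 / 4)^{\ell - 1} s_1$. The right side of \eqref{eq:violation} is then at most $M L \exp[- 32 \delta^2 m / C]$. The first iteration averages $m$ copies of $(Z, 1 - Z)$. If exactly half of them have $Z = 1$, the estimates tie, $[0, 1 / 3)$ is removed, and $\hat{\gamma} > 1 / 3 \geq \eps$. Therefore,
\begin{align}
  \prob{|\hat{\gamma} - \gamma_\ast| > \eps}
  \geq \binom{m}{m / 2} \left(\frac{1 - \delta^2}{4}\right)^{m / 2}
  \geq \frac{(1 - \delta^2)^{m / 2}}{m + 1}\,,
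  \label{eq:tie}
\end{align}
since the central binomial coefficient is the largest of $m + 1$ numbers that sum to $2^m$. As $32 / C > 1 / 2$, we can choose $\delta$ so small that $- \frac{1}{2} \log(1 - \delta^2) < 32 \delta^2 / C$. Then \eqref{eq:violation} holds for all large even $m$.
\end{proof}

For an explicit violation of \eqref{eq:original}, take $\delta = \eps = 1 / 3$, $L = 1$, and $s_1 = 288$. Then $R_\gamma = \gamma$, and the right side of \eqref{eq:original} is $4 e^{-16} < 5 \cdot 10^{-7}$. By \eqref{eq:tie}, the left side is at least $(8 / 9)^{72} / 145 \geq e^{-9} / 145 > 8 \cdot 10^{-7}$.


\section{Related Work}
\label{sec:related work}

The closest work is \citet{hsu19empirical}, which contains the only earlier argument for \eqref{eq:original} that we know of. We take from it the algorithm, the assumptions, and the step of summing over the iteration that removes $\gamma_\ast$. We differ in how one iteration is analyzed, and in the lower bound.

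\notes descends from the line search elimination of \citet{yu11unimodal}. \citet{ghosh23ub3} adapt that method to a fixed budget on finitely many arms, with four probes per phase. These are different algorithms, and their guarantees do not cover \eqref{eq:original}.

Applying a tail bound directly to a difference of empirical means is a standard device in best-arm identification \cite{audibert10best,karnin13almost}, and we claim no novelty for Lemma~\ref{lem:tail}. \citet{saad23covariance} use paired differences of dependent arms in the fixed-confidence setting, where positive correlation lowers the sample complexity. Proposition~\ref{prop:lower} exploits the opposite effect of negative correlation.


\section{Conclusions}
\label{sec:conclusions}

An iteration of \notes can remove the best parameter only if the noise makes the nearer probe lose. This is a single one-sided deviation, and bounding it is the whole analysis. The resulting constant is $32$ for independent sampling and $64$ for shared sampling, and the latter is optimal.

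Our lower bound uses agents designed for the purpose. We do not know whether tuned versions of common bandit algorithms have the positive dependence of Section~\ref{sec:discussion}, which would give them the constant $32$ under shared sampling as well.


\appendix

\section{Both Tails Are Needed}
\label{sec:appendix}

Suppose that Assumption~\ref{ass:noise} were imposed only for $t > 0$. We show that \eqref{eq:original} would then fail under both sampling schemes, with any positive constants in place of $4$ and $32$.

Let $K = 2$ and $n \geq 2$. To sample an instance, draw $B \sim \mathrm{Ber}(1 / n)$ and let $P$ be the point mass at $(1, B)$. Agent $A_\gamma$ pulls arm $2$ with probability $\gamma$, independently in each round. Then $X_\gamma = (1 - B) N$, where $N \sim \mathrm{Bin}(n, \gamma)$ is independent of $B$. So $R_\gamma = (n - 1) \gamma$, $\gamma_\ast = 0$, and $\lambda = n - 1$. Given $B$, the regret is a sum of $n$ independent variables in $[0, 1]$, each of which is $1 / 4$-sub-Gaussian. Thus, for $t > 0$ and $y = t n \gamma$,
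\begin{align*}
  \E{e^{t (X_\gamma - R_\gamma)}}
  \leq e^{n t^2 / 8} \, \E{e^{y (1 / n - B)}}
  \leq \exp\left[\frac{n t^2}{8} + \frac{e^{- y} - 1 + y}{n}\right]
  \leq e^{5 n t^2 / 8}\,,
\end{align*}
where we use $1 + z \leq e^z$ and then $e^{- y} - 1 + y \leq y^2 / 2$ for $y \geq 0$. Hence the one-sided condition holds with $\sigma^2 = 5 n / 4$.

Now let $L = 1$, $\eps = 1 / 3$, and $s_1 = 2$. With probability $1 / n$, the run at probe $b = 2 / 3$ has $B = 1$. Then $\hat{R}_b = 0 \leq \hat{R}_a$ and $\hat{\gamma} = 2 / 3$. So the failure probability is at least $1 / n$. The right side of \eqref{eq:original} decays exponentially in $n$, because $\lambda^2 / \sigma^2 = 4 (n - 1)^2 / (5 n)$.

\end{document}
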